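# Optimal Weight-Uniform Bounds for Best-Effort Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price of choosing sample weights from the data in best-effort adaptation. Awasthi, Cortes and Mohri (2023) gave a discrepancy bound that is uniform over an $\ell_1$-ball of weights, and later analyses use $\ell_1$-covering numbers. We prove a bound that is uniform over an arbitrary family of weights, for any hypothesis set and bounded loss. It keeps the discrepancy term of the fixed-weight bound, and its complexity term up to a factor arbitrarily close to one. The price is the Rademacher width of the family, plus a $\sqrt{\log N}$ in the confidence term, where $N$ is the total sample size. A converse shows that every valid penalty must dominate this width, up to a constant. We also give a bound without the additive logarithm, with a multiplicative constant $O(\log^* N)$, and prove that this iterated logarithm is optimal. The bounds extend to domain adaptation without target labels.

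## 1 Introduction

A learner holds $n$ labeled points from a target domain $\mathcal P$ and $m$ labeled points from a source domain $\mathcal Q$. To predict well on $\mathcal P$, it assigns a weight to each of the $N=m+n$ points and minimizes the weighted loss. When the weights are fixed in advance, the guarantee is well understood. In practice they are tuned on the same data, often jointly with the predictor. How much of the guarantee is lost in this way, and which penalties on the weights account for the loss?

Awasthi, Cortes and Mohri (2023) raised this question in their study of *best-effort adaptation*. Their analysis builds on the discrepancy of Mansour et al. (2009) and Mohri and Muñoz Medina (2012). Their main theorem holds uniformly over the weight vectors $q$ within $\ell_1$-distance one of a reference $p^0$, at a price of $5\|q-p^0\|_1$ and further terms. As we show below, the resulting bound is always smallest at $q=p^0$, so it cannot certify a benefit from learning the weights.

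More recently, Brock and Nagler (2026a,b) treated general weight families through $\ell_1$-covering numbers. The chain rules of Maurer (2014) and Chu and Raginsky (2023) can also be applied. Both approaches involve quantities that can exceed the true price by a polynomial factor. Appendix A gives examples and a fuller discussion of earlier work.

In Section 3, we identify the price as the *Rademacher width* $\mathbb E\sup_{q\in W}\sum_i\sigma_iq_i$ of the weight family $W$. We give a learning bound for every penalty that dominates this width (Theorem 2), followed by a converse (Theorem 3). We then determine the best constant in a bound with no additive logarithm, which is $\Theta(\log^*N)$ (Theorem 4). The main new tool is a concentration inequality that compares a weight vector with any of its rearrangements.

In Section 4, we derive the corresponding guarantee for algorithms that learn the weights and the predictor jointly. In Section 5, we extend the bounds to unlabeled target data. Section 2 fixes notation, and the proofs are in Appendices B and C.

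## 2 Preliminaries

The points $z_i=(x_i,y_i)$ are independent, with law $\mathcal Q$ for $i\le m$ and law $\mathcal P$ for $m<i\le N$, where $m,n\ge1$. We call these two index sets *blocks*. A *block permutation* maps each block to itself.

The loss $\ell$ takes values in $[0,1]$. To avoid measurability questions, the hypothesis set $\mathcal H$ is countable. We write
$$\ell_i(h)=\ell(h(x_i),y_i),\qquad \mathcal L(q,h)=\sum_{i=1}^Nq_i\ell_i(h),\qquad \bar q=\sum_{i\le m}q_i,$$
and $\mathcal L(\mathcal P,h)$ for the expected loss under $\mathcal P$. The letters $c,C$ denote positive universal constants that may change from line to line. The number of times $\log$ must be applied to $N$ to reach a value at most one is $\log^*N$.

For two measures or two weight vectors, the labeled discrepancy is $\mathrm{dis}(\mu,\nu)=\sup_h\{\mathcal L(\mu,h)-\mathcal L(\nu,h)\}$. For $q\in[0,1]^N$, let
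$$D(q)=\mathrm{dis}\big([1-\|q\|_1+\bar q]\mathcal P,\ \bar q\mathcal Q\big)=\sup_h\{\mathcal L(\mathcal P,h)-\mathbb E\mathcal L(q,h)\}.$$
On the simplex $\Delta_N$, this equals $\bar q\,\mathrm{dis}(\mathcal P,\mathcal Q)$.

Let $\sigma$ be a vector of independent uniform signs. For $v\in\mathbb R^N$, define
$$\mathfrak R_v=\mathbb E\sup_h\sum_i\sigma_iv_i\ell_i(h),\qquad \Phi(v)=\sup_h\sum_iv_i\big(\mathbb E\ell_i(h)-\ell_i(h)\big).$$
Then, for all $h\in\mathcal H$ and $q\in[0,1]^N$,
$$\mathcal L(\mathcal P,h)\le\mathcal L(q,h)+D(q)+\Phi(q).\tag{1}$$
For a bounded set $W\subset\mathbb R^N$, we define its width, radius and complexity by
$$b(W)=\mathbb E\sup_{q\in W}\langle\sigma,q\rangle,\qquad r(W)=\sup_{q\in W}\|q\|_2,\qquad \mathfrak R(W)=\sup_{q\in W}\mathfrak R_q,$$
with $b(\emptyset)=0$. In $\mathfrak R(W)$, the supremum over the weights is outside the expectation.

## 3 Weight-uniform generalization bounds

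Theorem 1 of Awasthi et al. (2023) states that, for fixed $q$, with probability at least $1-\delta$, every $h$ has target loss at most
$$B_\delta(q,h)=\mathcal L(q,h)+D(q)+2\mathfrak R_q+\|q\|_2\sqrt{\tfrac12\log\tfrac1\delta}.$$
Their Theorem 3 holds simultaneously for all $q$ with $t=\|q-p^0\|_1<1$, and its right-hand side is
$$\begin{aligned}B^{\rm unif}_\delta(q,h)={}&\mathcal L(q,h)+D(q)+\mathrm{dis}(q,p^0)+2\mathfrak R_q+5t\\&+(\|q\|_2+2t)\Big[\sqrt{\log\log_2\tfrac2{1-t}}+\sqrt{\tfrac12\log\tfrac2\delta}\Big].\end{aligned}$$
This never improves on the fixed-weight bound at the reference.

**Proposition 1.** *For every sample, every $h$ and every such $q\in[0,1]^N$, we have $B^{\rm unif}_\delta(q,h)\ge B_{\delta/2}(p^0,h)+2\|q-p^0\|_1$.*

We replace the $\ell_1$-distance by a general penalty. Let $\mathcal W=\{q\in[0,1]^N:\|q\|_1\ge1/N\}$, which excludes only vectors of negligible mass. We call a deterministic function $\beta:\mathcal W\to[0,\infty]$ **admissible** if
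$$b\big(\{q\in\mathcal W:\beta(q)\le t\}\big)\le t\qquad\text{for all }t\ge0.$$
This condition does not involve the hypothesis set, the loss or the distributions. The following is our main result.

**Theorem 2.** *Let $\beta$ be admissible, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $q\in\mathcal W$,*
$$\mathcal L(\mathcal P,h)\le\mathcal L(q,h)+D(q)+(2+\epsilon)\mathfrak R_q+C\beta(q)+C\|q\|_2\Big[\frac{\sqrt{\log N}}{\epsilon}+\sqrt{\log\tfrac1\delta}\Big].\tag{2}$$
*More precisely, on the same event, for all $q\in\mathcal W$,*
$$|\Phi(q)-\mathbb E\Phi(q)|\le\epsilon\mathfrak R_q+C\beta(q)+C\|q\|_2\Big[\frac{\sqrt{\log N}}{\epsilon}+\sqrt{\log\tfrac1\delta}\Big].\tag{3}$$

Admissibility is also necessary.

**Theorem 3.** *Let $\beta:\mathcal W\to[0,\infty]$ and $A\ge0$. Suppose that, for every choice of $(\mathcal P,\mathcal Q,\mathcal H,\ell)$, with probability at least $15/16$,*
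$$\mathcal L(\mathcal P,h)\le\mathcal L(q,h)+D(q)+A\,\mathfrak R_q+\beta(q)\qquad\text{for all }h\in\mathcal H,\ q\in\mathcal W.$$
*Then $4\beta$ is admissible.*

Thus Theorem 2 recovers every valid penalty, up to a universal factor and the last term of (2). That term can be traded for a very slowly growing multiplicative factor, whose order we determine exactly.

**Theorem 4.** *(a) Every nonempty bounded $W\subset\mathbb R^N$ satisfies*
$$\mathbb E\sup_{q\in W}\Phi(q)\le C(\log^*N)\,[\mathfrak R(W)+b(W)].$$
*If $W\subset[0,1]^N$, then with probability at least $1-\delta$, for all $h\in\mathcal H$ and $q\in W$,*
$$\mathcal L(\mathcal P,h)\le\mathcal L(q,h)+D(q)+C(\log^*N)[\mathfrak R(W)+b(W)]+r(W)\sqrt{2\log\tfrac1\delta}.$$

*(b) For every sufficiently large $N$, there are a problem with $\mathcal P=\mathcal Q$ and a family $W\subset\Delta_N$ such that*
$$\mathbb E\sup_{q\in W,\,h\in\mathcal H}\{\mathcal L(\mathcal P,h)-\mathcal L(q,h)\}\ge c(\log^*N)[\mathfrak R(W)+b(W)+r(W)].$$

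By part (b), the factor $\sqrt{\log N}$ in (2) cannot be replaced by a constant, even if $2+\epsilon$ is replaced by a larger constant. The next result shows that these quantities govern every non-degenerate problem, and not only the worst one.

**Proposition 5.** *Suppose the loss of some $h_0\in\mathcal H$ has variance at least $\kappa>0$ under both $\mathcal P$ and $\mathcal Q$. Let $W$ be nonempty and bounded, with complexity $\mathfrak R$, width $b$ and radius $r$. Then $\mathbb E\sup_W\Phi\ge\kappa b$. Moreover, $\Psi=\mathbb E\sup_{q\in W,h}|\mathcal L(q,h)-\mathbb E\mathcal L(q,h)|$ satisfies*
$$\frac\kappa5(\mathfrak R+b+r)\le\Psi\le C\min\Big\{(\log^*N)(\mathfrak R+b+r),\ \mathfrak R+b+r\sqrt{\log N}\Big\}.$$

**Examples of penalties.** Each of the following is admissible.

- *Any family $W\subset\mathcal W$.* Take $\beta=b(W)$ on $W$ and $\infty$ elsewhere.
- *Any norm.* Take $\beta(q)=\|q-p^0\|\,\mathbb E\|\sigma\|_*$, where $\|\cdot\|_*$ is the dual norm. The $\ell_1$-norm gives the penalty of Awasthi et al., with no restriction on the radius.
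- *Any subspace of dimension $k$.* Take $\beta(q)=\sqrt k\|q\|_2$ on the subspace and $\infty$ elsewhere.
- *Any regularizer $\Omega$.* Take $\beta(q)=b(\{p\in\mathcal W:\Omega(p)\le\Omega(q)\})$. Every finite subset of $\{\beta\le t\}$ lies in a single sublevel set of width at most $t$, which gives admissibility.

**Interpretation of the bounds.** Choosing $h$ and choosing $q$ have additive costs. The second cost is, up to a constant, the one incurred with a single hypothesis whose losses are coin tosses.

One may apply Theorem 2 with confidence parameter $\delta/2$ and take the minimum with $B_{\delta/2}(p^0,h)$. By Proposition 1, the result is never larger than $B^{\rm unif}_\delta(q,h)$, constants included. It can be far smaller. For a family of bounded dimension with $\|q\|_2=O(N^{-1/2})$, a constant $\ell_1$-distance from $p^0$ costs $O(\sqrt{\log N/N})$ in (2), for fixed $\epsilon$ and $\delta$. The same distance costs a constant in $B^{\rm unif}_\delta$.

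For penalties that ignore the order of the points within each sample, the answer is explicit and elementary. Let $\tilde q$ be obtained by averaging $q$ within each block.

**Proposition 6.** *An admissible $\beta$ that is invariant under block permutations satisfies $\beta(q)\ge\frac14\|q-\tilde q\|_1$. Conversely, with probability at least $1-\delta$, for all $h\in\mathcal H$ and $q\in[0,1]^N$,*
$$\mathcal L(\mathcal P,h)\le\mathcal L(q,h)+D(q)+4\mathfrak R_q+\tfrac12\|q-\tilde q\|_1+\|q\|_2\sqrt{\log\tfrac2\delta}.$$

An $\ell_1$ price is therefore unavoidable for unrestricted reweighting within a sample. It is not needed for moving mass between the two samples.

## 4 Adaptation algorithms

Let $\mathrm{pen}(q)$ be a deterministic upper bound on the last three terms of (2), and let $d\ge\mathrm{dis}(\mathcal P,\mathcal Q)$. Following the design of the BEST algorithm of Awasthi et al., let $(\hat h,\hat q)$ minimize
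$$\mathcal L(q,h)+\bar q\,d+\mathrm{pen}(q)$$
over $\mathcal H\times\Delta_N$. For any fixed pair $(h,q)$, with probability at least $1-2\delta$,
$$\mathcal L(\mathcal P,\hat h)\le\mathcal L(\mathcal P,h)+\bar q\,[d+\mathrm{dis}(\mathcal Q,\mathcal P)]+\mathrm{pen}(q)+\|q\|_2\sqrt{\tfrac12\log\tfrac1\delta}.$$
To see this, apply (2) to $(\hat h,\hat q)$, compare the objective with its value at $(h,q)$, and apply Hoeffding's inequality to $\mathcal L(q,h)$. The algorithm thus competes with weights at any distance from a reference.

## 5 Domain adaptation

Suppose the target labels are unavailable, and let $q'$ be the restriction of $q$ to the target block. Awasthi et al. observed that every weight vector $p$ on the source block satisfies
$$\mathcal L(q,h)\le\sum_{i\le m}(q_i+p_i)\ell_i(h)+\mathrm{dis}(q',p).$$
This inequality holds for every sample. Hence Theorems 2 and 4(a) remain valid, simultaneously for all $p$, with $\mathcal L(q,h)$ replaced by its right-hand side. This extends their uniform domain adaptation bound to every admissible penalty. Their upper bounds on labeled discrepancies in terms of unlabeled ones are unaffected.

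## 6 Conclusion

We showed that the Rademacher width is the price of learning the weights in best-effort adaptation, and that the best constant in a purely multiplicative bound is $\Theta(\log^*N)$.

The results have some limits. The universal constants are not explicit, and we do not claim that $\sqrt{\log N}$ is the smallest possible factor in (2). The weights may depend on the data in any way, but the penalty must be fixed beforehand. Finally, we determine the cost of selecting weights, and do not improve the rate attained by the best fixed weights.

## Appendix A. Related work

**Reweighting and adaptation.** Ben-David et al. (2010) analyzed weights that are constant on each block. Uniform bounds with an $\ell_1$-distance to a reference appear in Kuznetsov and Mohri (2015), and Bassily et al. (2023) use the bound of Awasthi et al. for private adaptation. Hanneke and Kpotufe (2024) and Chen and Feng (2026) study optimal transfer rates, and Guo et al. (2026) study transport-based weights. These last three works address questions different from ours.

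**Covering numbers.** Brock and Nagler (2026a,b) measure a weight family by its $\ell_1$-covering number $\mathcal N_1$ at a single scale. They obtain fast rates under a Bernstein condition and allow dependent data. Our results do not cover those features.

In our setting, a single-scale covering gives the price
$$\inf_{\eta>0}\Big\{\eta+r(W)\sqrt{2\log\mathcal N_1(W,\eta)}\Big\},$$
which is at least $b(W)$ by Massart's lemma. The gap can be polynomial. Split $N=k^2$ points into $k$ equal batches, and give the points of batch $j$ the weight $(1+a_j)/N$, where $|a_j|\le k^{-1/2}$. This family has $b(W)\le N^{-1/2}$. By the Gilbert–Varshamov bound, it contains $e^{ck}$ vectors at mutual $\ell_1$-distance at least $k^{-1/2}/2$. The covering price is therefore at least $cN^{-1/4}$.

**Chain rules.** Chaining with the inequality $\Phi(u)-\Phi(v)\le\Phi(u-v)$ pays $\mathfrak R(W)$ at each of about $\log N$ scales. Maurer (2014) and Chu and Raginsky (2023) instead obtain a width plus a term of the form
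$$\mathrm{diam}_2(W)\,\sup_{u\ne v\in W}\frac{\mathfrak R_{u-v}}{\|u-v\|_2}.$$
The first paper uses Gaussian averages, and the second evaluates this term on an auxiliary set.

This term can also be too large. Let the losses be the indicators of sets of at most $\sqrt N$ points, under the uniform law on a very large finite set. Let $W$ consist of the uniform weights on windows of $N/2$ consecutive indices. Then $\mathfrak R(W)$ and $b(W)$ are $O(N^{-1/2})$, the latter by Doob's inequality. Comparing two windows shifted by $\sqrt N/2$ shows that the displayed term is at least $cN^{-1/4}$. Theorem 4 gives $O(N^{-1/2}\log^*N)$.

**Sources of the techniques.** Theorem 4 is an analogue, for bounded empirical processes, of Chevet's inequality for Gaussian matrices. Applying the Bednorz–Latała theorem before chaining is due to Chu and Raginsky. The conditional symmetry in Lemma 8 is modeled on the Gaussian argument of Schechtman (2006).

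It is classical that every permutation is a product of two involutions. Lemma 7 is a variant with control of the displacement, and its alternating recursion resembles Sekanina's ordering of the vertices of a tree. Nets of monotone vectors for symmetric norms were used by Andoni et al. (2017). The soft-maximum comparison in Lemma 13 follows Chatterjee (2005). The tree in Appendix C.2 is inspired by the gap between sequential and classical complexities (Rakhlin et al., 2015).

## Appendix B. Bounds with admissible penalties

### B.1 Standard tools

Write $X(v)=\Phi(v)-\mathbb E\Phi(v)$. We use the following elementary facts throughout.

- $\Phi$ is positively homogeneous, subadditive and 1-Lipschitz for $\|\cdot\|_1$.
- The map $v\mapsto\mathfrak R_v$ is a seminorm that is invariant under sign changes and block permutations. It is therefore non-decreasing in each $|v_i|$. Also, $\mathfrak R_v\le\|v\|_1/2$.
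- By symmetrization, $0\le\mathbb E\Phi(v)\le2\mathfrak R_v$.
- By McDiarmid's inequality, $\mathbb Ee^{\theta X(v)}\le e^{\theta^2\|v\|_2^2/8}$. Each of $\pm X(v)$ thus exceeds $\|v\|_2\sqrt{t/2}$ with probability at most $e^{-t}$.

Let $g(V)$ be the Gaussian width, defined like $b(V)$ with standard Gaussians in place of signs. For a metric space $(T,d)$, let
$$\gamma_2(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\,\mathrm{diam}\,A_k(t).$$
The infimum is over increasing sequences of partitions $\mathcal A_k$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(t)$ is the cell containing $t$. We rely on these published results.

**(T1)** (Bednorz and Latała, 2014.) Every bounded $W\subset\mathbb R^N$ is contained in a sum $T_1+T_2$ with $\sup_{t\in T_1}\|t\|_1\le Cb(W)$ and $g(T_2)\le Cb(W)$.

**(T2)** (See Talagrand, 2014.) Let a centered Gaussian process on $T$ have canonical metric $d$ and expected supremum $G$. Then $\gamma_2(T,d)\le CG$. If $T$ contains $M$ points that are $\eta$-separated, then $G\ge c\eta\sqrt{\log M}$. By the Sudakov–Fernique inequality, Euclidean 1-Lipschitz maps do not increase $g$.

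**(T3)** (Chaining with two metrics; Talagrand, 2014, Section 2.2.) Suppose a centered process on a finite set $T$ satisfies
$$\mathbb P(|Y_s-Y_t|>x)\le2\exp\big(-c\min\{x^2/d(s,t)^2,\ x/\tau\}\big).$$
Then $\mathbb E\max_TY\le C\gamma_2(T,d)+C\tau\log|T|$.

**(T4)** (Klein and Rio, 2005.) Let $Y=\sup_f\sum_if_i(z_i)$ over a countable family. Suppose the summands are centered and bounded by $\tau$, and each sum has variance at most $\eta^2$. Then $\mathbb P(Y>2\mathbb EY+C\eta\sqrt t+C\tau t)\le e^{-t}$.

**(T5)** (Latała and Oleszkiewicz, 1994.) The norm $Y$ of a Rademacher sum in a normed space satisfies $\mathbb EY^2\le2(\mathbb EY)^2$.

**(T6)** (Boucheron et al., 2013, Theorem 6.7.) Let $Y$ be a function of independent variables, and let $Y_i$ be its infimum over the $i$th variable. If $\sum_i(Y-Y_i)^2\le r^2$, then $\mathbb P(Y>\mathbb EY+r\sqrt{2t})\le e^{-t}$.

### B.2 Comparing rearranged weights

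We first show that rearranging a weight vector costs no complexity term. Write $a\circ\pi=(a_{\pi(i)})_i$. Call a permutation *short* if all its cycles have length at most three.

**Lemma 7.** *Let $a\in\mathbb R^N$ and let $\pi$ be a permutation. There are short permutations $\varphi,\psi$, preserving each orbit of $\pi$, such that $\pi=\varphi\psi$ and $\|a-a\circ\varphi\|_2\le15\|a-a\circ\pi\|_2$.*

*Proof.* Define the cost of a cycle as $(\max a_i-\min a_i)^2$ over its indices, and the cost of a permutation as the sum over its cycles. For short $\varphi$,
$$\mathrm{cost}(\varphi)\le\|a-a\circ\varphi\|_2^2\le2\,\mathrm{cost}(\varphi).\tag{4}$$
It suffices to treat one orbit, relabeled so that $\pi=(1\ 2\cdots k)$. For an integer interval $I=[s,t]$, set
$$c_I=(s\ \ s{+}1\cdots t),\qquad E(I)=\sum_{s\le i<t}(a_{i+1}-a_i)^2,\qquad L(I)=|a_t-a_s|.$$
We show by induction that $c_I$ has two factorizations $\varphi\psi$ into short permutations of $I$, each of total cost at most $100E(I)+6L(I)^2$. In the *left* factorization, $\varphi$ fixes $s$. In the *right* one, $\psi$ fixes $t$.

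If $|I|\le2$, take the constrained factor to be the identity. Now let $|I|\ge3$ and $L=L(I)$.

*Right factorization.* Choose $j\in[s,t-2]$ such that $\mu=(a_s+a_{t-1})/2$ lies between $a_j$ and $a_{j+1}$. With $I_1=[s,j]$ and $I_2=[j+1,t-1]$, and composing from right to left,
$$c_I=(s\ \ j{+}1\ \ t)\,c_{I_1}c_{I_2}.$$
Take left factorizations $c_{I_i}=\varphi_i\psi_i$, and put $\varphi=(s\ \ j{+}1\ \ t)\varphi_1\varphi_2$ and $\psi=\psi_1\psi_2$. Since $\varphi_1\varphi_2$ fixes $s$, $j+1$ and $t$, the permutation $\varphi$ is short. The permutation $\psi$ is short and fixes $t$.

Let $d_1=|a_{j+1}-a_j|$, $d_2=|a_t-a_{t-1}|$ and $d=d_1+d_2$. Each of $a_s,a_{t-1},a_t$ is within $(L+d_2)/2$ of $\mu$, and each of $a_j,a_{j+1}$ is within $d_1$ of $\mu$. Hence
$$L(I_i)^2\le(L/2+d)^2\le L^2/3+4d^2,$$
and the new cycle costs at most $(L+d)^2\le2L^2+2d^2$. The total cost is at most
$$100\big(E(I)-d_1^2-d_2^2\big)+12\big(L^2/3+4d^2\big)+2L^2+2d^2\le100E(I)+6L^2.$$

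*Left factorization.* Choose $j\in[s+1,t-1]$ such that $(a_{s+1}+a_t)/2$ lies between $a_j$ and $a_{j+1}$. With $I_1=[s+1,j]$ and $I_2=[j+1,t]$, we have $c_I=c_{I_1}c_{I_2}(s\ j\ t)$. Take right factorizations of $c_{I_1}$ and $c_{I_2}$, and put $\varphi=\varphi_1\varphi_2$ and $\psi=\psi_1\psi_2(s\ j\ t)$. Both are short, and $\varphi$ fixes $s$. The same estimate applies with $d_2=|a_{s+1}-a_s|$.

For the whole orbit, $E+L^2=\|a-a\circ\pi\|_2^2$. The lemma follows from (4), since $\sqrt{200}<15$. ∎

**Lemma 8.** *For every $a\in\mathbb R^N$ and block permutation $\pi$, with probability at least $1-4e^{-t}$,*
$$|\Phi(a)-\Phi(a\circ\pi)|\le88\sqrt t\,\|a-a\circ\pi\|_2.$$

*Proof.* First let $\varphi$ be a short block permutation. Let $\vartheta$ act on each cycle of $\varphi$ as a uniformly random power of that cycle, independently across cycles and of the sample. Since the points in each block are exchangeable,
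$$Y=\Phi(a\circ\vartheta)-\Phi(a\circ\varphi\vartheta)$$
has the same law as $\Phi(a)-\Phi(a\circ\varphi)$.

Condition on the sample. Then $Y$ has mean zero, because $\varphi\vartheta$ and $\vartheta$ have the same law. Consider a cycle on which $a$ has range $w$. Changing the power of that cycle moves each of the two vectors by at most $2w$ in $\ell_1$, so it changes $Y$ by at most $4w$. McDiarmid's inequality and (4) give
$$|Y|\le\sqrt{8t}\,\|a-a\circ\varphi\|_2$$
with probability at least $1-2e^{-t}$.

Now factor $\pi=\varphi\psi$ by Lemma 7. Apply this estimate to the pairs $(a,\varphi)$ and $(a\circ\varphi,\psi)$. The two displacements are at most $15$ and $16$ times $\|a-a\circ\pi\|_2$, and $31\sqrt8<88$. ∎

Let the *profile* $v^*$ of $v$ be obtained by sorting each block in non-increasing order.

**Lemma 9.** *For all $u,v\in\mathbb R^N$, with probability at least $1-6e^{-t}$,*
$$|X(u)-X(v)|\le4\mathfrak R_{u^*-v^*}+C\sqrt t\,\|u-v\|_2.$$

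*Proof.* Write $u=u^*\circ\pi$ with $\pi$ a block permutation, and let $w=v^*\circ\pi$. The rearrangement inequality gives $\|u-w\|_2=\|u^*-v^*\|_2\le\|u-v\|_2$. Hence $\|w-v\|_2\le2\|u-v\|_2$.

Since $w$ is a block rearrangement of $v$, we have $X(w)-X(v)=\Phi(w)-\Phi(v)$, which Lemma 8 controls. For the other difference,
$$-\Phi(w-u)\le\Phi(u)-\Phi(w)\le\Phi(u-w),$$
and both $\Phi(\pm(u-w))$ have mean at most $2\mathfrak R_{u^*-v^*}$. Therefore $|X(u)-X(w)|\le4\mathfrak R_{u^*-v^*}+\|u-v\|_2\sqrt{t/2}$ with probability at least $1-2e^{-t}$. ∎

### B.3 Counting profiles

Only a change of profile incurs a complexity term in Lemma 9. We now show that there are few distinct profiles, whatever the hypothesis set.

**Lemma 10.** *Let $\rho$ be a seminorm on $\mathbb R^s$ that is invariant under permutations and sign changes, and let $t\ge1$ be an integer. The set $\{v_1\ge\dots\ge v_s\ge0:\rho(v)\le R\}$ can be partitioned into at most $(2s)^{Ct^2}$ sets of $\rho$-diameter at most $12R/t$.*

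*Proof.* The claim is trivial if $\rho=0$ or $R=0$. Otherwise, rescale so that $R=\rho(e_1)=1$. Then $\|v\|_\infty\le\rho(v)\le\|v\|_1$. Let $L=\lfloor\log_2s\rfloor+1$.

*Envelope.* For $2^l\le i<2^{l+1}$, let $w_i$ be the least integer power of two that is at least $\max\{v_{2^l},1/s\}$. Then
$$v_i\le w_i\le2v_{\lceil i/2\rceil}+2/s.$$
Separating odd and even indices gives $\rho(w)\le4+2=6$. The envelope $w$ is determined by a monotone sequence of $L$ terms with $L$ possible values. There are thus at most $4^L$ envelopes.

Fix $w$. Let $J_1,\dots,J_K$ be its maximal intervals of constancy, with lengths $n_k$ and values $\omega_k$. Then $K\le L$ and $\omega_{k+1}\le\omega_k/2$. Put $n_k=1$ for $k\le0$. The $n_k$ are non-decreasing for $k<K$, because those intervals have the form $[2^l,2^{l'})$.

*Record.* Cut $J_k$ into $c_k$ consecutive cells of length $a_k=\max\{1,\lfloor n_{k-t}/(t+1)\rfloor\}$, the last one possibly shorter. Record the integer $\lceil tv_i/\omega_k\rceil\in\{0,\dots,t\}$ at the first index $i$ of each cell. By monotonicity, there are at most $(c_k+1)^t$ possible records on $J_k$.

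We have $c_k\le5t\,n_k/n_{k-t}$ for $k<K$, and $c_K\le s$. The product telescopes to $\prod_kc_k\le(5t)^Ls^{t+1}$. So there are at most $(2s)^{Ct^2}$ pairs of an envelope and a record. We partition according to this pair.

*Diameter.* Let $v,v'$ lie in the same class. On $J_k$, the inequality $|v_i-v_i'|\le\omega_k/t$ holds everywhere if $a_k=1$. It also holds on every cell that is followed in $J_k$ by a cell with the same recorded integer.

Exceptions therefore require $a_k\ge2$, and hence $k>t$. They occupy at most $t+1$ cells, so there are at most $n_{k-t}$ exceptional indices in $J_k$. At each of them, $|v_i-v'_i|\le\omega_k\le2^{-t}\omega_{k-t}$. Map these indices injectively into $J_{k-t}$, for every $k$. By symmetry and monotonicity of $\rho$,
$$\rho(v-v')\le(1/t+2^{-t})\rho(w)\le12/t.\qquad∎$$

### B.4 Chaining

**Lemma 11.** *Let $V\subset\mathbb R^N$ be a nonempty bounded set of vectors, each with at most $s\ge1$ nonzero coordinates. For $\epsilon\in(0,1]$, with probability at least $1-\delta$,*
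$$\sup_{v\in V}|X(v)|\le\epsilon\,\mathfrak R(V)+Cg(V)+Cr(V)\Big[\epsilon^{-1}\sqrt{\log2s}+\sqrt{\log\tfrac1\delta}\Big].$$

*Proof.* Let $R=\mathfrak R(V)$. Split each profile into its positive and negative parts on each block. Each of the four parts lies on a fixed set of at most $s$ coordinates, is monotone there, and has complexity at most $R$.

Apply Lemma 10 to these parts. For every $\eta\in(0,1]$, we obtain a partition of $V$ into at most $\exp(C_0\eta^{-2}\log2s)$ classes, within which $\mathfrak R_{u^*-v^*}\le\eta R$. Here $C_0\ge1$ is universal.

Let $k_0$ be the least integer with $2^{k_0}\ge2C_0\epsilon^{-2}\log2s+\log\frac1\delta$. For $k\ge k_0$, let $\mathcal B_k$ be the partition above for $\eta_k=\epsilon2^{-(k-k_0)/2}$. Then $|\mathcal B_k|\le2^{2^k}$. By (T2), choose partitions $\mathcal A_k$ as in the definition of $\gamma_2$, with
$$\sup_{v\in V}\sum_k2^{k/2}\,\mathrm{diam}_2A_k(v)\le Cg(V).$$
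Let $\mathcal C_k$ be the common refinement of $\mathcal A_k,\mathcal B_{k_0},\dots,\mathcal B_k$. These partitions are increasing, and $|\mathcal C_k|\le8^{2^k}$. Fix a point in each cell, and let $v^k$ be the point of the cell of $\mathcal C_k$ containing $v$. That cell also determines $v^{k-1}$ when $k>k_0$. Moreover, $v^k\to v$.

Use $t=6\cdot2^k$ at level $k$. Apply McDiarmid's inequality to the points $v^{k_0}$, and Lemma 9 to the pairs $(v^k,v^{k-1})$ for $k>k_0$. The total failure probability is at most
$$\sum_{k\ge k_0}6\cdot8^{2^k}e^{-6\cdot2^k}\le e^{-2^{k_0}}\le\delta.$$
Outside this event, telescoping and the continuity of $X$ give, for all $v\in V$,
$$\begin{aligned}|X(v)|&\le C2^{k_0/2}r(V)+\sum_{k>k_0}\Big(4\eta_{k-1}R+C2^{k/2}\,\mathrm{diam}_2A_{k-1}(v)\Big)\\&\le C2^{k_0/2}r(V)+14\epsilon R+Cg(V).\end{aligned}$$
Replacing $\epsilon$ by $\epsilon/14$ finishes the proof. ∎

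The next lemma passes from Gaussian to Rademacher width while keeping control of the radius. Write $[v]_\tau$ for the coordinatewise clipping of $v$ to $[-\tau,\tau]$.

**Lemma 12.** *For every nonempty bounded $W$, there is a set $V$ such that each point of $W$ is within $\ell_1$-distance $Cb(W)$ of a point of $V$, and*
$$g(V)\le Cb(W),\qquad r(V)\le Cr(W),\qquad\mathfrak R(V)\le\mathfrak R(W)+Cb(W).$$

*Proof.* Write $b=b(W)$ and $r=r(W)$. If $b=0$, then $W$ is a singleton and we take $V=W$. Otherwise, use (T1) to choose $t(q)\in T_2$ with $\|q-t(q)\|_1\le Cb$ for each $q\in W$. Put $\tau=r^2/b$ and $V=\{[t(q)]_\tau:q\in W\}$. By (T2), $g(V)\le Cb$.

We have $\|q-[q]_\tau\|_1\le r^2/\tau=b$. The vector $[q]_\tau-[t(q)]_\tau$ has $\ell_1$-norm at most $Cb$ and $\ell_\infty$-norm at most $2\tau$, so its squared $\ell_2$-norm is at most $2Cr^2$. This proves the bounds on the distance and the radius. The last bound follows from $\mathfrak R_v\le\|v\|_1/2$. ∎

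### B.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The function $X$ is 2-Lipschitz for $\|\cdot\|_1$. Lemma 12 and Lemma 11 with $s=N$ therefore show that, for any nonempty bounded $W$, with probability at least $1-\delta$,
$$\sup_W|X|\le\epsilon\,\mathfrak R(W)+Cb(W)+Cr(W)\Big[\epsilon^{-1}\sqrt{\log N}+\sqrt{\log\tfrac1\delta}\Big].\tag{5}$$

If $\beta(q)\ge\|q\|_1$, then $|X(q)|\le2\beta(q)$ and (3) holds. For every other $q\in\mathcal W$, the three numbers
$$\|q\|_2,\qquad\|q\|_2+\mathfrak R_q,\qquad\|q\|_2+\beta(q)$$
lie in $[N^{-3/2},2N]$. Group these vectors by the dyadic intervals containing the three numbers. This gives $M\le C\log^3N$ groups. If $q$ belongs to the group $W$, then
$$r(W)\le2\|q\|_2,\qquad\mathfrak R(W)\le2(\|q\|_2+\mathfrak R_q),\qquad b(W)\le2(\|q\|_2+\beta(q)),$$
where the last inequality uses admissibility.

Apply (5) to each group with parameters $\epsilon/2$ and $\delta/M$. Since $\log M\le C\log N$, the union bound gives (3). Inequality (2) follows from (1) and $\mathbb E\Phi(q)\le2\mathfrak R_q$. ∎

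*Proof of Theorem 3.* Take $\mathcal P=\mathcal Q$ and a single hypothesis whose losses are fair coin tosses, $\ell_i(h)=(1-\sigma_i)/2$. Then $\mathfrak R_q=0$ and $D(q)=(1-\|q\|_1)/2$. The assumption says that, with probability at least $15/16$, we have $\langle\sigma,q\rangle\le2\beta(q)$ for all $q$.

Suppose $W=\{4\beta\le t\}$ is nonempty, and let $Y=\sup_{q\in W}|\langle\sigma,q\rangle|$. By symmetry of $\sigma$, $\mathbb P(Y>t/2)\le1/8$. The Cauchy–Schwarz inequality and (T5) give
$$\mathbb EY\le t/2+\sqrt{\mathbb EY^2/8}\le t/2+\mathbb EY/2.$$
Hence $b(W)\le\mathbb EY\le t$. ∎

### B.6 Proofs of Propositions 1 and 6

*Proof of Proposition 1.* Let $a=\|(p^0-q)_+\|_1$ and $a'=\|(q-p^0)_+\|_1$, so that $a+a'=t$. Since the losses lie in $[0,1]$,
$$\mathcal L(q,h)\ge\mathcal L(p^0,h)-a,\qquad\mathrm{dis}(q,p^0)\ge-a,\qquad D(q)\ge D(p^0)-a'.$$
Also, $2\mathfrak R_q\ge2\mathfrak R_{p^0}-t$ and $\|q\|_2+2t\ge\|p^0\|_2$. Substitute these bounds, drop the non-negative $\log\log$ term, and use $5t-2a-a'-t\ge2t$. ∎

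*Proof of Proposition 6.* By admissibility, the orbit of $q$ under block permutations has width at most $\beta(q)$. In each block, pair the $j$th largest weight with the $j$th smallest. Choosing the better order for a pair $(q_i,q_{i'})$ after seeing $\sigma$ contributes $|q_i-q_{i'}|/2$ in expectation. The width is thus at least $\frac12\|q-q^{\rm med}\|_1$, where $q^{\rm med}$ equals a median of $q$ on each block. Averaging contracts the $\ell_1$-norm, so $\|q-\tilde q\|_1\le2\|q-q^{\rm med}\|_1$. This proves the first claim.

For the second, let $u,u'$ be the uniform distributions on the two blocks, and write $\tilde q=\bar qu+\bar q'u'$. The vector $q-\tilde q$ sums to zero on each block, so $\Phi(q-\tilde q)\le\frac12\|q-\tilde q\|_1$. Hence
$$\Phi(q)\le\tfrac12\|q-\tilde q\|_1+\bar q\,\Phi(u)+\bar q'\Phi(u').$$
Apply McDiarmid's inequality to $\Phi(u)$ and $\Phi(u')$, each with $\delta/2$. The last two terms then sum to at most $4\mathfrak R_{\tilde q}+\|\tilde q\|_2\sqrt{\log(2/\delta)}$. By convexity, $\mathfrak R_{\tilde q}\le\mathfrak R_q$ and $\|\tilde q\|_2\le\|q\|_2$. Now use (1). ∎

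## Appendix C. The iterated logarithm

### C.1 Upper bound

For a finite family, very small weights can be handled by Gaussian comparison, with no reference to profiles.

**Lemma 13.** *Let $\Lambda\ge2$ and $\tau=\Lambda^{-7}$. Let $U$ be a nonempty set of at most $e^\Lambda$ vectors supported on one block, with $\|u\|_2\le1$ and $\|u\|_\infty\le\tau$. Then $\mathbb E\max_U\Phi\le C(\mathfrak R(U)+g(U)+1)$.*

*Proof.* Write $R=\mathfrak R(U)$, and let $u^0\in U$ attain $r=r(U)$. Let $\mathcal F$ consist of the functions $(x,y)\mapsto\mathbb E\ell_i(h)-\ell(h(x),y)$, for $i$ in the block. They are centered and bounded by one, and $\Phi(u)=\sup_{f\in\mathcal F}\sum_iu_if(z_i)$.

Put $\eta=\Lambda^{-1/2}$ and $M=\lceil e^{\Lambda^2}\rceil$. Greedily choose a subset $\mathcal F_0\subset\mathcal F$ that is $\eta$-separated in $L_2$, stopping when it has $M$ elements or is an $\eta$-net. Let $\zeta$ be a centered Gaussian vector with the covariance of $(f(z_i))_{f\in\mathcal F_0}$, and let $G=\mathbb E\max_f\zeta_f$. We claim that
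$$rG\le2R+C.\tag{6}$$

To prove this, let $F(x)=\Lambda^{-2}\log\sum_{f\in\mathcal F_0}e^{\Lambda^2x_f}$. Then $0\le F(x)-\max_fx_f\le2$. The third derivative of $F$ in a direction $y$ is $\Lambda^4$ times a third central moment of the coordinates of $y$. It is thus bounded by $8\Lambda^4\|y\|_\infty^3$.

In the sum $\sum_iu^0_i(f(z_i))_f$, replace the vectors $(f(z_i))_f$ one at a time by independent copies of $\zeta$. The first two moments agree, and $\mathbb E\|\zeta\|_\infty^3\le C\Lambda^3$. By Taylor's formula, the expectation of $F$ changes in total by at most $C\Lambda^7\sum_i|u^0_i|^3\le C$. The final sum has the law of $r\zeta$, so $rG\le\mathbb E\Phi(u^0)+C$. This proves (6).

*Case 1: $|\mathcal F_0|=M$.* By (T2), $G\ge c\sqrt\Lambda$. The sub-Gaussian maximal inequality and (6) give
$$\mathbb E\max_U\Phi\le2R+r\sqrt{\Lambda/2}\le C(R+1).$$

*Case 2: $\mathcal F_0$ is an $\eta$-net.* Let $f_0\in\mathcal F_0$ be nearest to $f$, and define
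$$\Phi'(u)=\sup_{f\in\mathcal F}\sum_iu_i(f-f_0)(z_i),\qquad Y_{u,f}=\sum_iu_if(z_i).$$
Then $\Phi(u)\le\Phi'(u)+\max_{f\in\mathcal F_0}Y_{u,f}$. Since $\Phi'(u)\le\Phi(u)+\Phi(-u)$, its mean is at most $4R$. By (T4), a union bound and integration,
$$\mathbb E\max_U\Phi'\le8R+C\eta\sqrt\Lambda+C\tau\Lambda\le8R+C.$$

By Bernstein's inequality, $Y$ satisfies the hypothesis of (T3) on $U\times\mathcal F_0$ for the metric $\|u-u'\|_2+r\|f-f'\|_{L_2}$. Taking products of partitions and using (T2), the $\gamma_2$ functional of this metric is at most $C(g(U)+rG)$. Therefore
$$\mathbb E\max Y\le C\big(g(U)+rG+\tau\Lambda^2\big),$$
and (6) finishes the proof. ∎

**Lemma 14.** *If $1\le|V|\le e^\Lambda$ with $\Lambda\ge2$, then*
$$\mathbb E\max_V\Phi\le C\big(\mathfrak R(V)+g(V)+r(V)\sqrt{\log\Lambda}\big).$$

*Proof.* By homogeneity, assume $r(V)=1$. Let $\tau=\Lambda^{-7}$. Write $v$ as the sum of $v-[v]_\tau$ and the restrictions of $[v]_\tau$ to the two blocks. Each of these three maps is 1-Lipschitz and does not increase any $|v_i|$. So none of them increases $g$, $r$ or $\mathfrak R$.

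The vectors $v-[v]_\tau$ have at most $\Lambda^{14}$ nonzero coordinates. They are handled by Lemma 11 with $\epsilon=1$, after integrating the tail. The other two parts are handled by Lemma 13. Subadditivity of $\Phi$ gives the result. ∎

*Proof of Theorem 4(a).* By Lemma 12, it suffices to show that
$$\mathbb E\sup_V\Phi\le C(\log^*N)(R+g),$$
where $R=\mathfrak R(V)$ and $g=g(V)$. We may assume $g>0$, since otherwise $V$ is a singleton.

Let $\lambda_0=1/3$, $\lambda_1=1$ and $\lambda_{l+1}=e^{\lambda_l}$ for $l\ge1$. Let $K=1+\log^*N$, so that $\lambda_K\ge N$. By (T2), $V$ has Euclidean $(g/\lambda_l)$-nets $V_l\subset V$ with $\log|V_l|\le C\lambda_l^2$. Since $\mathrm{diam}_2V\le\sqrt{2\pi}\,g$, we may take $V_0=\{v^0\}$.

Let $p_l(v)\in V_l$ be nearest to $v$, and let $U_l=\{p_{l+1}(v)-p_l(v):v\in V\}$. Then
$$\mathfrak R(U_l)\le2R,\qquad g(U_l)\le2g,\qquad r(U_l)\le2g/\lambda_l,\qquad\log|U_l|\le C\lambda_{l+1}^2.$$
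Since $\log\lambda_{l+1}\le\lambda_l$, Lemma 14 gives $\mathbb E\max_{U_l}\Phi\le C(R+g)$ for each $l$. Finally,
$$\Phi(v)\le\Phi(v^0)+\sum_{l<K}\max_{U_l}\Phi+\|v-p_K(v)\|_1,$$
and the last term is at most $\sqrt N g/\lambda_K\le g$. This proves the bound in expectation.

For the tail bound, let $Y=\sup_W\Phi$, and let $q$ attain this supremum in the closure of $W$. Changing $z_i$ lowers $Y$ by at most $|q_i|$. Thus (T6) applies with $r=r(W)$, and (1) gives the claim. ∎

### C.2 Lower bound

*Proof of Theorem 4(b).* We build a tree in which each root-to-leaf path defines a hypothesis and a weight vector. With fixed weights, a hypothesis can overfit at essentially one node. With data-dependent weights, it can overfit at every node of a path.

*Construction.* Fix $K\ge1$, and let $\lambda=K+1$ and $d_j=\lambda^{4j}$. Build a tree of depth $K$, numbering its nodes $1,2,\dots$ in breadth-first order. Each internal node $j$ has one child for every subset of $[2d_j]$. For a leaf $\omega$, write $j\in\omega$ if $j$ is one of the $K$ internal nodes on its path. Let $A_j(\omega)$ be the subset that the path chooses at $j$.

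Under $\mathcal P=\mathcal Q$, the input has independent coordinates $x^{(j)}$, uniform on $[2d_j]$, one for each internal node. The label is always $1$, and $\ell$ is the absolute loss. Choose disjoint index sets $I_j$ with $|I_j|=d_j$, one for each internal node, and define
$$h_\omega(x)=\sum_{j\in\omega}\lambda^{-j}\,\mathbf 1\{x^{(j)}\in A_j(\omega)\},\qquad v_\omega=\sum_{j\in\omega}\lambda^{-3j}\,\mathbf 1_{I_j}.$$
Then $h_\omega$ takes values in $[0,1]$ and has loss $1-h_\omega$. Let $\mathcal H=\{h_\omega\}$ and $V=\{v_\omega\}$. Both $b(V)$ and $r(V)$ are at most $\sum_j\lambda^{-3j}\sqrt{d_j}=\sum_j\lambda^{-j}\le1$.

*Fixed weights.* We show that $\mathfrak R(V)\le6$. Put
$$T_{jk}(A)=\lambda^{-3j-k}\sum_{i\in I_j}\sigma_i\mathbf 1\{x_i^{(k)}\in A\}.$$
By symmetry of the signs,
$$\mathfrak R_{v_\omega}=\mathbb E\max_{\omega'}\sum_{j\in\omega}\sum_{k\in\omega'}T_{jk}(A_k(\omega')).$$
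If $k>j$, then $|T_{jk}(A)|\le\lambda^{j-k}$. If $k<j$, summing over the $2d_k$ possible values of $x^{(k)}$ gives
$$\mathbb E\max_A|T_{jk}(A)|\le\lambda^{-3j-k}\cdot2d_k\sqrt{d_j/(2d_k)}=\sqrt2\,\lambda^{k-j}.$$
The terms with $k\ne j$ thus contribute at most $K(1+\sqrt2)/(\lambda-1)=1+\sqrt2$.

The terms with $k=j$ come from nodes common to the two paths. The last common node contributes at most one. At every earlier common node, $A_j(\omega')=A_j(\omega)$. Those nodes contribute at most
$$\sum_{j\in\omega}\mathbb E|T_{jj}(A_j(\omega))|\le\sum_jd_j^{-1/2}\le1.$$
Hence $\mathfrak R(V)\le3+\sqrt2\le6$.

*Data-dependent weights.* Let $\hat\omega$ be the path that chooses $A_j=\{x_i^{(j)}:i\in I_j\}$ at each node $j$ that it visits. Then
$$\Phi(v_{\hat\omega})\ge\sum_{j,k\in\hat\omega}\lambda^{-3j-k}\sum_{i\in I_j}\Big(\mathbf 1\{x_i^{(k)}\in A_k\}-\frac{|A_k|}{2d_k}\Big).$$
Each term with $k=j$ equals $1-|A_j|/(2d_j)\ge1/2$. For $i\notin I_k$, the variable $x_i^{(k)}$ is independent of $\hat\omega$, so the terms with $k\neq j$ have conditional mean zero. The right-hand side therefore has mean at least $K/2$.

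*Normalization.* Let $\theta=1/\max_\omega\|v_\omega\|_1$. Let $u$ be uniform on a further disjoint set of $\lceil2\theta^{-2}\log(2|\mathcal H|)\rceil$ indices. Then $\|u\|_2\le\theta$, and $\mathfrak R_u\le\theta$ by Massart's lemma. The family
$$W=\{\theta v_\omega+(1-\theta\|v_\omega\|_1)u\}_\omega$$
lies in the simplex and satisfies $\mathfrak R(W)+b(W)+r(W)\le11\theta$. The new points are independent of $\hat\omega$. So the hypothesis and weight vector indexed by $\hat\omega$ give
$$\mathbb E\sup_{q\in W,h}\{\mathcal L(\mathcal P,h)-\mathcal L(q,h)\}\ge\theta K/2.$$

*Size.* Let $y_k$ be the maximum of $\lambda$ and the number of nodes of depth at most $k$. Then $y_{k+1}\le y_k\big(1+4^{y_k^{4y_k}}\big)$, so $\log^*y_{k+1}\le\log^*y_k+C$. The construction uses $N_K\le\lambda^{Cy_K}$ indices, and hence $\log^*N_K\le CK$.

Given a large $N$, take the largest $K$ with $N_K\le N$, and give the unused indices weight zero. Since $N<N_{K+1}$, we have $K\ge c\log^*N$. ∎

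### C.3 Proof of Proposition 5

Let $\xi_i=\mathbb E\ell_i(h_0)-\ell_i(h_0)$, and let $\mu_i$ be a median of $\xi_i$. Let $\sigma_i$ be the sign of $\xi_i-\mu_i$, with ties broken at random so that $\sigma_i$ is uniform. Then $\mathbb E[\xi_i\mid\sigma_i]=\kappa_i\sigma_i$, where
$$\kappa_i=\mathbb E|\xi_i-\mu_i|\ge\mathbb E(\xi_i-\mu_i)^2\ge\kappa.$$
Jensen's inequality and the contraction principle give
$$\mathbb E\sup_W\Phi\ge\mathbb E\sup_{q\in W}\sum_i\kappa_i\sigma_iq_i\ge\kappa b.$$

Let $W'=W\cup(-W)$, so that $\Psi=\mathbb E\sup_{W'}\Phi$. The preceding bound and (T5) give $\Psi\ge\kappa\max\{b,r/\sqrt2\}$.

Next, center the losses in the definition of $\mathfrak R_q$. By desymmetrization, the centered part contributes at most $2\Psi$. The means are constant on each block, so they contribute at most $\sqrt2\,r$. Thus $\mathfrak R\le2\Psi+\sqrt2\,r$. Since $\kappa\le1/4$, these estimates give $\mathfrak R+b+r\le5\Psi/\kappa$.

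Finally, $W'$ has the same complexity and radius as $W$, and $b(W')\le2b+r$. The two upper bounds follow by applying Theorem 4(a) to $W'$, and by integrating (5) for $W'$ with $\epsilon=1$. ∎
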